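# Empirical Localization of Randomly Perturbed Boltzmann Machines: An Entropy Bound and a Threshold for Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical localization estimates an unnormalized discrete model from the observed states alone. Its published efficiency results fix the state space, so that on a finite space every state is eventually observed. We show why the method can work much earlier. If independent $\mathcal N(0,\sigma^2)$ couplings with $\sigma\le1$ are added to an *arbitrary* energy function of $d$ binary units, the expected entropy is $O(\sigma^{-2}\log^2(e+\sigma^2d))$. For $0/1$ units and $\sigma\ge d^{-1/2}$, this is optimal up to a constant factor. For Boltzmann machines with $\pm1$ units and $\sigma=d^{-a}$, we deduce a threshold at $a=1/6$. Let $n_*$ be the reciprocal of the smallest eigenvalue of the Fisher information. If $0\le a<1/6$, then for every base parameter, with high probability over the perturbation, the convex localized estimator is efficient from $n_*^{1+\varepsilon}$ examples. If $1/6<a<1/2$, there are base parameters for which no fixed power of $n_*$ suffices.

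**Keywords:** Unnormalized model · Empirical localization · Smoothed analysis · Entropy · Efficiency

## 1 Introduction

The likelihood of a Boltzmann machine with $d$ units contains a sum over $2^d$ states. Contrastive divergence [4], ratio matching [6] and noise-contrastive estimation [3] avoid this sum, in general at a loss of efficiency. Empirical localization [19] restricts every sum to the observed states and is asymptotically efficient. It has been extended to generalized means [17] and to other divergences [18, 21]. In these works the sample size tends to infinity on a fixed space. On a finite space every state is then observed, and the saving in computation disappears. The question is whether the saving and the efficiency can hold together.

The experiments of [17] suggest where to look, because their couplings are random with unit variance. We prove that such randomness confines the distribution to quasi-polynomially many states in the sense of entropy, whatever energy function it is added to. Theorem 1 gives a sharp entropy bound for Gaussian couplings. Theorem 2 counts near-optimal states for general independent couplings. Theorems 3 and 4 then locate the strength of Gaussian perturbation above which localization needs essentially no more examples than the Maximum Likelihood Estimator (MLE). For centered couplings of unit variance, both estimators are efficient with $\exp(d^{1/2+o(1)})$ examples, far fewer than $2^d$.

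Our setting is smoothed analysis [16]. The isolation lemma [11] makes an optimum unique by random weights, but it resolves only very small energy differences. For the Sherrington–Kirkpatrick model, which has zero base energy, an entropy quadratic in the temperature was predicted in [20], and [12] explained the scarcity of weakly bound units by a stability argument. The rigorous Parisi theory of this model (see [9]) describes the limit with $\sigma^2d$ fixed. Our entropy bound has the predicted exponent, for all base energies and in finite dimension. Without perturbation, even learning to sample from an Ising model is cryptographically hard [14]. For the random graph $G(d,1/2)$, rigidity results [1, 2, 5] bound the number of maximum cuts by $\exp(d^{1/2+o(1)})$, and Theorem 2 improves this to $\exp(O(\log^2d))$. Our proofs borrow conditioning on random coordinates from [10, 13], and the proof of Lemma 1 is a Gaussian version of the rigidity argument of [1, 2, 5].

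## 2 Settings

Let $\mathcal X=\{+1,-1\}^d$ with $d\ge2$, and write $\langle f\rangle=\sum_{x\in\mathcal X}f(x)$. We consider the model
$$\bar q_\theta=q_\theta/\langle q_\theta\rangle,\qquad q_\theta(x)=\exp(\psi_0(x)+\theta^T\phi(x)),\qquad\theta\in\mathbb R^m .$$
The data are $n$ independent examples from $p=\bar q_{\theta_0}$, with counts $n_x$ and empirical distribution $\tilde p(x)=n_x/n$. The letter $C$ denotes constants that may change between lines.

### 2.1 Empirical Localization

For an increasing function $u$ with inverse $\xi$ and $\xi(1)=0$, the generalized localization of [17] is $\tilde r_\alpha=\tilde p\,u((1-\alpha)\xi(q_\theta/\tilde p))$ on the observed states and zero elsewhere. The estimator minimizes
$$D_\gamma\big(\tilde r_{\alpha_1}^{1/(1+\gamma)},\tilde r_{\alpha_2}^{1/(1+\gamma)}\big).\tag{1}$$
Here $D_\gamma$ is the $\gamma$-divergence, which is nonnegative and vanishes exactly on proportional arguments.

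Our positive results concern the convex member of this family [19]. Take $u=\exp$, fix $\alpha_1>1>\alpha_2>0$, and put $\gamma=(\alpha_1-1)/(1-\alpha_2)$. Then (1) becomes
$$L(\theta)=\sum_{k=1}^2\gamma_k\log\langle\tilde p^{\alpha_k}q_\theta^{1-\alpha_k}\rangle,\qquad\gamma_1=\frac1{1+\gamma},\quad\gamma_2=\frac\gamma{1+\gamma},\tag{2}$$
and $\sum_k\gamma_k(1-\alpha_k)=0$. We write $\hat\theta$ for the minimizer of (2).

### 2.2 Efficiency in Growing Dimension

Let $I=\mathrm{Cov}_p(\phi)$ be the Fisher information, assumed nonsingular, and set
$$f=I^{-1/2}(\phi-\langle p\phi\rangle),\qquad\bar f=\langle\tilde pf\rangle,\qquad\kappa=\max_x\|f(x)\|^2,\qquad n_*=1/\lambda_{\min}(I).$$
For $n<n_*$, the Cramér–Rao bound $I^{-1}/n$ exceeds one in some direction. Thus $n_*$ is the benchmark sample size.

We call an estimator $\check\theta$ *efficient* on a range of sample sizes if, uniformly on that range as $d\to\infty$,
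$$\sqrt n\,\|I^{1/2}(\check\theta-\theta_0)-\bar f\|\to0\quad\text{in probability.}\tag{3}$$
The vector $\sqrt n\bar f$ has mean zero and identity covariance. The Euclidean norm in (3) is not divided by the number of parameters.

### 2.3 Randomly Perturbed Models

For any function $F:\mathcal X\to\mathbb R$ and $c\in\{0,1\}$, let
$$\psi(x)=F(x)+\sum_{i<j}J_{ij}(x_i+c)(x_j+c),\qquad p=e^\psi/\langle e^\psi\rangle.\tag{4}$$
The case $c=0$ is the $\pm1$ coding, and $c=1$ is the $0/1$ coding up to scale. The couplings $J_{ij}$ are random, and $F$ does not depend on them. In the *Gaussian case*, $J_{ij}=\sigma g_{ij}$ with independent standard normal $g_{ij}$. The corresponding symmetric matrices with zero diagonal are $J$ and $G$. "With high probability" (whp) means with probability tending to one over the random parameters as $d\to\infty$.

We use two standard facts.

- Whp $\|G\|_{\rm op}\le3\sqrt d$.
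- Under a standard Gaussian measure, or one reweighted by a log-concave function, a $\Lambda$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\Lambda^2}$ [7].

## 3 Localization of the Model

Let $H(p)=-\langle p\log p\rangle$.

**Theorem 1.** *In the Gaussian case, let $0<\sigma\le1$ and $\ell=\log(e+\sigma^2d)$. There is an absolute constant $C$ such that, for every $F$ and $c\in\{0,1\}$,*
$$\mathbb E\,H(p)\le C\sigma^{-2}\ell^2 .$$
*If $c=1$ and $\sigma\ge d^{-1/2}$, some quadratic $F$ has $\mathbb E\,H(p)\ge C^{-1}\sigma^{-2}\ell^2$.*

*Proof.* Since $H(p)\le d\log2$, we may assume $\sigma^2d\ge1$. Put $b=\ell/\sigma^2$. We reveal a sample $x\sim p$ in stages and bound the variance that remains at each stage.

*Step 1: revealing coordinates.* Let $K=\lceil\log_2d\rceil$ and $\rho_k=2^{k-K}$ for $0\le k\le K$. Let $R_0,\dots,R_K$ be independent random sets, where $R_k$ contains each index independently with probability $\rho_k$. Define
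$$\omega_0=\sum_ix_i,\qquad\omega_{k+1}=(\omega_k,R_k,x_{R_k}).$$
Then $\omega_{K+1}$ determines $x$. Let $\mu_k$ and $\Sigma_k$ be the mean and covariance of $x$ given $(g,\omega_k)$, and put $V_k=\mathbb E\operatorname{tr}\Sigma_k$.

Let $y$ be another sample from $p$, independent of everything else given $g$. The predictor
$$y\cdot\mu_k+\rho_k^{-1}\sum_{i\in R_k}y_i(x_i-\mu_{k,i})$$
of $y\cdot x$ is a function of $(g,y,\omega_{k+1})$. Averaging over $R_k$ first shows that its mean squared error is at most $V_k/\rho_k$. The conditional mean does at least as well, so
$$\mathbb E\,y^T\Sigma_{k+1}y\le V_k/\rho_k.\tag{5}$$

*Step 2: integration by parts.* Fix $1\le k\le K$. Given $R_0,\dots,R_{k-1}$, the values of $\omega_k$ partition $\mathcal X$ into cells that do not depend on $g$. Draw $x'$ and $z$ independently from $p$ conditioned on the cell of $x$. Put $\delta=x-x'$, let $D$ be the number of its nonzero coordinates, and let $Q=\sum_{i<j}g_{ij}\delta_i\delta_j$.

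Given $g$, a pair $(x,x')$ in one cell has probability $p(x)p(x')/p(\text{cell})$. Gaussian integration by parts therefore gives
$$\mathbb EQ=\sigma\,\mathbb E[\Gamma(x)+\Gamma(x')-\Gamma(z)-\Gamma(y)],\qquad\Gamma(v)=\sum_{i<j}\delta_i\delta_j(v_i+c)(v_j+c).$$
Because $\omega_0$ is revealed, $\sum_i\delta_i=0$. Hence $\frac12(\delta\cdot v)^2-8D\le\Gamma(v)\le\frac12(\delta\cdot v)^2$ for $v\in\mathcal X$. Also $\delta\cdot x=-\delta\cdot x'=2D=d-x\cdot x'$.

Write $\mathbb E'$ for expectation given $(g,\omega_k)$ and drop the index $k$. Then
$$\mathbb E'(2D)=\operatorname{tr}\Sigma,\qquad\mathbb E'(2D)^2=(\operatorname{tr}\Sigma)^2+2\mu^T\Sigma\mu+\|\Sigma\|_F^2,$$
$$\tfrac12\mathbb E'(\delta\cdot z)^2=\mu^T\Sigma\mu+\|\Sigma\|_F^2 .$$
Since $\|\Sigma\|_F\le\operatorname{tr}\Sigma$, it follows that
$$\mathbb E'\big[4D^2-\tfrac12(\delta\cdot z)^2\big]=(\operatorname{tr}\Sigma)^2+\mu^T\Sigma\mu\ge2\mathbb E'D^2.$$
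The term $\frac12\mathbb E(\delta\cdot y)^2=\mathbb E\,y^T\Sigma_ky$ is bounded by (5). Using $16D\le D^2/2+128$, we obtain
$$\mathbb EQ/\sigma\ge\tfrac32\mathbb ED^2-128-V_{k-1}/\rho_{k-1}.\tag{6}$$

*Step 3: the size of $Q$.* At most $(2ed/r)^r$ vectors $\delta\in\{0,\pm2\}^d$ have $r$ nonzero coordinates. For each fixed one, $Q$ is centered Gaussian with variance at most $8r^2$. Put $\varphi(r)=r^{3/2}\sqrt{\log(2ed/r)}$, and let $Y$ be the maximum of $|Q|/\varphi(r)$ over all nonzero $\delta$. A union bound gives
$$\mathbb P(Y>t)\le2\sum_{r\ge1}(2e)^{-r(t^2/16-1)}\qquad(t>4),$$
so $\mathbb EY^4\le C$.

Let $\bar D=\max(D,\sigma^{-2})\le d$. The function $\varphi$ increases on $[1,d]$, and $\log(2e\sigma^2d)\le3\ell$. Young's inequality yields
$$Q/\sigma\le Y\sqrt{3b}\,\bar D^{3/2}\le\tfrac12D^2+C(1+Y^4)b^2 .$$
With (6), this gives $\mathbb ED^2\le Cb^2+V_{k-1}/\rho_{k-1}$. Therefore
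$$V_k=2\mathbb ED\le Cb+2\sqrt{V_{k-1}/\rho_{k-1}}\le Cb+V_{k-1}/4+8/\rho_k .$$
Since $V_0\le d\le1/\rho_0$, induction gives
$$V_k\le A(b+1/\rho_k)\tag{7}$$
for all $k\le K$, with an absolute constant $A$.

*Step 4: from variance to entropy.* A unit whose less likely value has probability $\pi$ has variance at least $\pi$. Its entropy is at most $\pi\log(e/\pi)\le\ell\pi+e^{-\ell}$. The chain rule, subadditivity of entropy and $de^{-\ell}\le\sigma^{-2}$ give
$$\mathbb EH(p)\le\log(d+1)+\sum_{k=0}^K\rho_k(\ell V_k+\sigma^{-2}).$$
Now use (7), $\sum_k\rho_k\le2$, and $\log d\le\ell+\sigma^{-2}\le2b$. The right side is at most $C\ell b$, which proves the upper bound.

*Step 5: optimality.* Take $c=1$ and $F=-\Lambda(\#\{i:x_i=1\}-k)^2$. As $\Lambda\to\infty$, $p$ converges to the distribution on $k$-sets $B$ with weights $\exp(4\sigma\sum_{i<j\in B}g_{ij})$. By dominated convergence it suffices to treat this limit.

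Put $T=\log\binom dk$. By Jensen's inequality, the entropy is at least $T$ plus the average log-weight minus the largest log-weight. Its expectation is thus at least $T-4\sigma k\sqrt T$.

If $k=\lfloor b/128\rfloor\ge1$, then
$$T\ge k\log(128\sigma^2d/\ell)\ge k\ell/2\ge64\sigma^2k^2.$$
So the expectation is at least $T/2\ge b\ell/1024$. If $b<128$, then $b\ell$ is bounded, and $k=1$ gives entropy $\log d\ge\log2$. ∎

For $0<\eta\le1$, define
$$S_\eta=\langle e^{\eta(\psi-\max\psi)}\rangle\ge\langle p^\eta\rangle .$$
The distribution $p_\eta\propto e^{\eta\psi}$ is again of the form (4), and $\log S_\eta=-\log\max p_\eta\le H(p_\eta)$. Theorem 1 and Markov's inequality show that, for fixed $\eta$ and uniformly in $F$ and $\sigma\le1$, whp
$$\log S_\eta\le\sigma^{-2}\log^3d.\tag{8}$$

Given the couplings, the expected number of distinct observed states is at most $\langle\min(1,np)\rangle\le n^\eta S_\eta$. The expected unobserved mass $\langle p(1-p)^n\rangle$ is at most $n^{\eta-1}S_\eta$. For constant $\sigma$, quasi-polynomially many examples thus suffice to approximate the normalization constant by summing over the observed states.

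The phenomenon does not depend on Gaussianity. Let $N(E)$ be the number of states with $\psi(x)\ge\max\psi-E$.

**Theorem 2.** *Let the $J_{ij}$ in (4) be independent, with $\sup_t\mathbb P(|J_{ij}-t|\le\sigma)\le1/2$ for some $\sigma>0$. For every $F$ and $c\in\{0,1\}$, with probability at least $1-2e^{-64\log^2d}$,*
$$\log N(E)\le C\{(E/\sigma)^{2/3}+\log d\}\log d\qquad\text{for all }E\ge0,$$
*where $C$ is an absolute constant.*

*Proof.* We first recall an inequality of Littlewood type [8]. Write $\operatorname{osc}$ for the maximum minus the minimum. A quadratic polynomial $P$ on $\{\pm1\}^v$ with coefficients $a_i,a_{ij}$ satisfies
$$\sum_{i<j}|a_{ij}|\le2\sqrt v\operatorname{osc}P.\tag{9}$$
To see this, split the indices into $B_1,B_2$ so that the crossing pairs carry at least half of the left side. Then
$$P(s_{B_1},s_{B_2})-P(-s_{B_1},s_{B_2})=2\sum_{i\in B_1}s_i\Big(a_i+\sum_{j\in B_2}a_{ij}s_j\Big).$$
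Maximize over $s_{B_1}$ and average over $s_{B_2}$. By symmetry and Khintchine's inequality, the mean absolute value of each bracket is at least $(\sum_{j\in B_2}a_{ij}^2/3)^{1/2}$. Cauchy–Schwarz gives (9).

Fix a set $B$ of $v\ge2$ units, put $E_v=\sigma v^{3/2}/64$, and condition on all couplings that are not inside $B$. Then
$$\Psi(s):=\max\{\psi(x):x_B=s\}=F_B(s)+\sum_{i<j\in B}J_{ij}(s_i+c)(s_j+c),$$
where $F_B$ is now fixed. If the states counted by $N(E_v)$ show all $2^v$ patterns on $B$, then $\operatorname{osc}\Psi\le E_v$.

Suppose that some value $J'$ of the inner couplings makes $\operatorname{osc}\Psi\le E_v$, and fix it. For any other such value $J$, the difference of the two functions $\Psi$ is quadratic with oscillation at most $2E_v$. By (9), at most $v^2/16\le\frac14\binom v2$ pairs have $|J_{ij}-J'_{ij}|>\sigma$. These events are independent, and each has probability at least $1/2$. Hoeffding's inequality therefore bounds the probability that $B$ shows all patterns by $e^{-v^2/32}$.

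Sum over the at most $d^v$ sets $B$ and over $v\ge64\log d$. With the stated probability, for no such $v$ does a set of size $v$ show all patterns at level $E_v$. By the Sauer–Shelah lemma [15], a family with this property has at most $\sum_{k<v}\binom dk\le d^v$ members. Given $E$, choose the least integer $v\ge64\log d$ with $E_v\ge E$. ∎

Take $J_{ij}$ uniform on $\{0,-1\}$, $\sigma=1/3$, $F=0$ and $E=0$. For $c=0$, the theorem shows that $G(d,1/2)$ whp has at most $\exp(C\log^2d)$ maximum cuts. For $c=1$, the maximizers are the independent sets of $G(d,1/2)$. Their number is whp $\exp(\Theta(\log^2d))$, so the term $\log^2d$ in Theorem 2 cannot be reduced in general.

## 4 Statistical Property

We first replace the fixed-space asymptotics by a finite-sample bound in which the size of $\mathcal X$ does not appear.

**Proposition 1.** *Let $0<\eta\le1/2$, $0<\delta<1$ and $K=\langle(np)^\eta\rangle$. There is a constant $C_0$, depending only on $\alpha_1,\alpha_2$, with the following property. If*
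$$\epsilon:=C_0\,m\,(K/\delta)^{2\alpha_1+1}\sqrt{\kappa/n}\le1,$$
*then with probability at least $1-4\delta$ the minimizer $\hat\theta$ exists, is unique, and satisfies*
$$\sqrt n\,\|I^{1/2}(\hat\theta-\theta_0)-\bar f\|\le\epsilon .$$
*The same holds for the MLE with $\epsilon=C_0m\delta^{-1}\sqrt{\kappa/n}$.*

*Proof.* Note that $K\ge1$ and $\kappa\ge m$. Put $\lambda_x=np(x)$ and
$$w_k(x)=n_x^{\alpha_k}\lambda_x^{1-\alpha_k},\qquad e_k(x)=w_k(x)-\lambda_x-\alpha_k(n_x-\lambda_x).$$
We bound the remainders $e_k$ in three ranges, with $t=(\delta/K)^2$.

- *$\lambda_x<t$.* The probability that any such state is observed is at most $\sum_{\lambda_x<t}\lambda_x\le t^{1/2}K=\delta$. If none is observed, $|e_k(x)|\le C\lambda_x$.
- *$t\le\lambda_x<1$.* Here $\mathbb En_x^{\alpha_k}\le C\lambda_x$, so $\mathbb E|e_k(x)|\le Ct^{-\alpha_1}\lambda_x$.
- *$\lambda_x\ge1$.* For an integer $j\ge\alpha_1/2$ and $y\ge0$, we have $|y^{\alpha_k}-1-\alpha_k(y-1)|\le C\{(y-1)^2+(y-1)^{2j}\}$. Take $y=n_x/\lambda_x$. The binomial bound $\mathbb E(n_x-\lambda_x)^{2j}\le C\lambda_x^j$ gives $\mathbb E|e_k(x)|\le C$.

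Each bound is at most $Ct^{-\alpha_1}\lambda_x^\eta$. Apply Markov's inequality to their sum, and also to $\|\bar f\|^2$ and $\|\langle\tilde pff^T\rangle-\mathrm{Id}\|_F^2$. With probability at least $1-4\delta$,
$$\langle|e_1|+|e_2|\rangle\le R:=C(K/\delta)^{2\alpha_1+1},\qquad\|\bar f\|\le\sqrt{\frac m{n\delta}},\qquad\|\langle\tilde pff^T\rangle-\mathrm{Id}\|_F\le\nu:=\sqrt{\frac{\kappa m}{n\delta}}.\tag{10}$$
For large $C_0$, the hypothesis makes $\nu$ small and gives $R\kappa/n\le\nu$.

Use the coordinate $\zeta=I^{1/2}(\theta-\theta_0)$. Since $\sum_k\gamma_k(1-\alpha_k)=0$,
$$L=\sum_k\gamma_k\log\langle w_ke^{(1-\alpha_k)\zeta\cdot f}\rangle+\text{const}.$$
By (10), under the distribution $w_k/\langle w_k\rangle$ the vector $f$ has mean $\alpha_k\bar f+O(R\sqrt\kappa/n)$ and covariance $\mathrm{Id}+O(\nu)$.

On the ball $\|\zeta\|\le r:=3\sqrt{m/(n\delta)}$, tilting by $e^{(1-\alpha_k)\zeta\cdot f}$ changes every probability by a factor $1+O(\nu)$. It therefore changes every variance by such a factor. With $c_*=\sum_k\gamma_k(1-\alpha_k)^2>0$, we obtain on this ball
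$$\nabla^2L=c_*\mathrm{Id}+O(\nu),\qquad\nabla L(\zeta)=c_*(\zeta-\bar f)+O(R\sqrt\kappa/n+r\nu).$$
For large $C_0$, the last error is smaller than $c_*\epsilon/\sqrt n$. The sphere $\|\zeta-\bar f\|=\epsilon/\sqrt n$ lies in the ball, and the gradient points outward on it. It thus encloses a strict local minimum, which by convexity is the unique global minimum.

The risk of the MLE is $\log\langle pe^{\zeta\cdot f}\rangle-\zeta\cdot\bar f$. At zero it has gradient $-\bar f$ and Hessian $\mathrm{Id}$, so the same argument applies without the term $R$. ∎

From now on the model is the full Boltzmann machine, with $\psi_0=0$, $\phi=((x_i)_i,(x_ix_j)_{i<j})$ and $m=d(d+1)/2$. The true parameter $\theta_0$ is an arbitrary base parameter $\theta^\circ$ with $\sigma g_{ij}$ added to each coupling. We put
$$\sigma=d^{-a},\qquad\tau=\sigma\sqrt d,$$
for a fixed $a\in[0,1/2)$. Since $\kappa\le4mn_*$, Proposition 1 with $\delta=1/d$ shows that the MLE is efficient for $n\ge d^9n_*$.

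**Lemma 1.** *If $a<1/6$, then uniformly in $\theta^\circ$, whp $\log n_*\ge\tau/(3\log d)$.*

*Proof.* Let $x^*$ maximize $\psi$. Almost surely it is unique up to a global sign. Put
$$\Delta_{ij}=\psi(x^*)-\max\{\psi(y):y_iy_j\ne x_i^*x_j^*\}.$$

Fix $i,j$ and a class $\{\pm x\}$. In coupling space, let $e$ be the unit vector with entries $x_ix_k/\sqrt{2(d-2)}$ at $\{i,k\}$ and $x_jx_k/\sqrt{2(d-2)}$ at $\{j,k\}$, for $k\ne i,j$. Write $g=g^\perp+te$ and condition on $g^\perp$.

As a function of $t$, $\psi(y)$ has its largest possible slope $s_0=\sigma\sqrt{2(d-2)}$ at $y=\pm x$. It has slope zero if $y_iy_j\ne x_ix_j$. So the class is optimal for $t$ in a set that is empty or a half-line $[t_0,\infty)$, and there $\Delta_{ij}\ge s_0(t-t_0)$. For $t_0\le t\le12$, the normal density at $t$ is at most $13$ times the normal mass of $[t_0,\infty)$. Summing over classes gives
$$\mathbb P(\Delta_{ij}\le s,\ t_{ij}\le12)\le13s/s_0,\tag{11}$$
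where $t_{ij}=g\cdot e$ is computed for the class of $x^*$.

If $\|G\|_{\rm op}\le3\sqrt d$, at least $16d/25$ indices satisfy $|(Gx^*)_i|\le5\sqrt d$. For two such indices and large $d$, we have $t_{ij}\le16\sqrt d/\sqrt{2(d-2)}\le12$. This covers at least a third of all pairs. By (11) and Markov's inequality, whp some pair has $\Delta_{ij}>s:=\tau/\log d$. For this pair,
$$1/n_*\le\mathrm{Var}_p(x_ix_j)\le4e^{-s/2}S_{1/2}.$$
The claim follows from (8), because $2a<1/2-a$. ∎

**Theorem 3.** *Fix $a\in[0,1/2)$ and $\varepsilon\in(0,1)$. For every base parameter $\theta^\circ$, whp the convex localized estimator $\hat\theta$ is efficient for*
$$n\ge\max\{n_*^{1+\varepsilon},\ \exp(\sigma^{-2}\log^4d)\}.$$
*In this range its distance from the MLE, in the norm $\sqrt n\|I^{1/2}\cdot\|$, tends to zero in probability, and the risk (2) involves at most $n^\varepsilon$ states in expectation. If $a<1/6$, the condition $n\ge n_*^{1+\varepsilon}$ alone suffices.*

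*Proof.* Take $\eta=\varepsilon/(16(2\alpha_1+1))$ and $\delta=n^{-\eta}$. On the event (8), $S_\eta\le n^{1/\log d}$. We also have $m=n^{o(1)}$, $K/\delta\le n^{2\eta}S_\eta$ and $\kappa/n\le4mn^{-\varepsilon/2}$. Hence the quantity $\epsilon$ in Proposition 1 is at most $n^{-\varepsilon/8+o(1)}$ for both estimators. The expected number of observed states is at most $n^\eta S_\eta\le n^\varepsilon$. For $a<1/6$, Lemma 1 gives $n_*\ge\exp(\sigma^{-2}\log^4d)$ whp. ∎

The same calculation applies to any exponential family whose true distribution is (4) with Gaussian couplings, $\sigma\le1$. If $m$ and $\kappa$ are bounded by a polynomial in $d$, then whp $n\ge\exp(\sigma^{-2}\log^4d)$ suffices for efficiency.

## 5 Examples

We now treat centered couplings and show that the exponent $1/6$ is sharp. Both need an upper bound on $n_*$.

**Lemma 2.** *Let the base couplings be zero. Let the fields $h_i$ be independent $\mathcal N(\bar h,W^2)$ variables, independent of $g$, where $W=0$ is allowed. Then whp $\log n_*\le C(\max_i|h_i|+\tau\log d)$.*

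*Proof.* Draw $x$ from $p$ and put $X_i=x_i(Gx)_i$. The probability $p(x)$ is log-concave in $(g,h)$. Given $x$, each $X_i$ therefore has Gaussian tails of scale $\sqrt d$ around $\mathbb E[X_i\mid x]$.

Let $A=\{j:x_j=x_i\}$. Permutation symmetry gives $\mathbb E[X_i\mid x]=\mathbb E[T_A\mid x]/|A|$, where
$$T_A=\sum_{j\in A}X_j=2\sum_{j<k\in A}g_{jk}-\sum_{j\in A,\,k\notin A}g_{jk}.$$
For fixed $A$, the variance of $T_A$ is at most $2|A|d$. There are at most $d^k$ sets of size $k$, so a union bound gives $\mathbb E\max_{A\ne\emptyset}|T_A|/|A|\le C\sqrt{d\log d}$. Consequently $\mathbb E\max_i|X_i|\le C\sqrt{d\log d}$.

By Markov's inequality, whp a set of states of $p$-mass at least $1/2$ has all local fields $|h_i+(Jx)_i|$ at most $U=\max_i|h_i|+\tau\log d$. Whp also $\max|J_{ij}|\le U$. For $x$ in this set, $p(y)\ge e^{-8U}p(x)$ throughout the Hamming ball $B(x)$ of radius two.

Let $v$ be a unit vector, $P=v\cdot(\phi-\langle p\phi\rangle)$ and $M=\max_{B(x)}|P|$. Second differences at $x$ give $|v_{ij}|\le M$, and first differences then give $|v_i|\le dM$. Thus $M^2\ge1/(2d^3)$. All balls have the same size, at most $d^2$, so
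$$v^TIv\ge d^{-2}\sum_x\sum_{y\in B(x)}p(y)P(y)^2\ge e^{-8U}/(4d^5).\qquad∎$$

**Example 1.** Let $\theta^\circ=0$. For $a<1/6$, Lemmas 1 and 2 give $\log n_*=d^{1/2-a+o(1)}$ whp. In particular, for unit-variance couplings as in the experiments of [17], localization is efficient with $\exp(d^{1/2+o(1)})$ examples. For every $a<1/2$, Theorem 3 gives efficiency with $\exp(d^{\max(1/2-a,\,2a)+o(1)})$ examples.

**Theorem 4.** *For each $a\in(0,1/2)$, there are base parameters with zero couplings such that whp*
$$\log n_*\le\tau\log^3d,\qquad\max_xp(x)\le\exp\big(-e^{-4}\sigma^{-2}/\log d\big).\tag{12}$$
*If $a>1/6$, the range $d^9n_*\le n\le\exp(\sigma^{-2}/\log^2d)$ extends beyond every fixed power of $n_*$. On this range the MLE is efficient. However, with probability tending to one, $\hat\theta=0$, and zero is a global minimizer of (1) for every choice of $u,\alpha_1,\alpha_2,\gamma$ for which the risk is defined at zero.*

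*Proof.* We draw the fields at random and prove (12) whp over $(g,h)$. Averaging then provides deterministic fields.

Put $W=\tau\log^2d$, $\varrho=1/(\tau^2\log d)$ and $B=4\tau\sqrt{\log d}$. Choose $\bar h\ge0$ so that the density of $\mathcal N(\bar h,W^2)$ at zero is $\varrho$. For large $d$ this is possible, with $\bar h\le W\sqrt{\log d}$. The density is $(1+o(1))\varrho$ on $[-2B,2B]$ and at most $d\varrho$ everywhere. Whp $\max_i|h_i|\le3W\sqrt{\log d}$, so Lemma 2 gives the first part of (12).

Let $x^*$ be the almost surely unique maximizer of $\psi$. Call $i$ *soft* if $|h_i|\le2B$ and $|h_i+(Jx^*)_i|\le1$.

*Step 1: the probability of being soft.* Remove unit $i$. Let $\psi^{(i)}$ be the remaining energy, $y^\circ$ its maximizer, and $J_i$ the removed row. Define the nonnegative convex function
$$R(t)=\max_y\{\psi^{(i)}(y)+tJ_i\cdot y\}-\psi^{(i)}(y^\circ)-tJ_i\cdot y^\circ,$$
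which vanishes at zero. The number $(Jx^*)_i-J_i\cdot y^\circ$ is a subgradient of $R$ at $x_i^*$. Its absolute value is therefore at most $\bar R=R(2)+R(-2)$.

To bound $\mathbb ER(\pm2)$, note that $\mathbb EJ_i\cdot y^\circ=0$, and add the increments $\chi_j=\pm2J_{ij}$ to the fields one at a time. At step $j$, the maximum as a function of the field at $j$ has the form $A+|h_j-a_j|$. Here $(A,a_j)$, $h_j$ and $\chi_j$ are independent.

Given the other variables, $a_j$ is an odd $\tau$-Lipschitz function of the standard Gaussian couplings between $j$ and the remaining units. Hence $\mathbb P(|a_j|>B)\le2d^{-8}$. By symmetry of $\chi_j$, the expected increase at step $j$ is
$$\mathbb E(|\chi_j|-|h_j-a_j|)_+\le(1+o(1))\varrho\,\mathbb E\chi_j^2\le5\sigma^2\varrho .$$
In the first inequality, the events $|a_j|>B$ and $|\chi_j|>B$ are handled by the global density bound. Summing over $j$ gives $\mathbb E\bar R\le10/\log d$.

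Unit $i$ is soft if $|J_i\cdot y^\circ|\le B$ and $|h_i+J_i\cdot y^\circ|\le1-\bar R$. The first condition holds whp, and $h_i$ is independent of $(J_i\cdot y^\circ,\bar R)$. Thus $\mathbb P(i\text{ soft})\ge(2-o(1))\varrho$.

*Step 2: the number of soft units.* Once $(x_i^*,x_j^*)$ is prescribed, the rest of the maximizer does not depend on $(h_i,h_j)$. At a maximizer each local field has the sign of its unit. Softness of both units then confines each of $h_i,h_j$ to an interval of length at most one within $[-2B,2B]$. Summing over the four sign patterns gives
$$\mathbb P(i,j\text{ soft})\le(4+o(1))\varrho^2.$$
Likewise $\mathbb P(i\text{ soft})\le(2+o(1))\varrho$. Since $d\varrho=\sigma^{-2}/\log d\to\infty$, Chebyshev's inequality shows that whp there is a set $A$ of $k=\lceil d\varrho\rceil$ soft units.

*Step 3: the largest probability.* A union bound over all sets of size $k$ and all signs gives, whp,
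$$\sum_{i<j\in A}J_{ij}x_i^*x_j^*\ge-2\sigma k^{3/2}\sqrt{\log d}\ge-3k.$$
Flip each unit of $A$ in $x^*$ independently with probability $\pi=e^{-4}$. The resulting distribution has entropy at least $4\pi k$, and its mean energy is at least $\psi(x^*)-2\pi k-12\pi^2k$. Since $\log\langle e^\psi\rangle$ is at least entropy plus mean energy, $-\log p(x^*)\ge\pi k$. This completes (12).

*Step 4: failure of localization.* For $a>1/6$ we have $2a>1/2-a$, which gives the claim about the range. On this range the probability of a repeated example is at most $n^2\max p\to0$.

Without repetitions, both $\tilde p$ and $q_0=1$ are constant on the observed states. The two localizations are then proportional, so (1) vanishes at $\theta=0$. The last two bounds in (10), with $\delta=1/d$, show that the empirical covariance of $\phi$ is nonsingular with probability tending to one. Then (2) is strictly convex, and $\hat\theta=0$. ∎

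## 6 Conclusion

Gaussian pairwise perturbations bound the entropy of any energy function by a quantity that grows only polylogarithmically with the dimension. For Boltzmann machines perturbed with $\sigma=d^{-a}$ and $a<1/6$, this makes convex empirical localization efficient at essentially the sample size of the MLE, with a risk that involves few states. For $1/6<a<1/2$ this fails for some base parameters.

The sample sizes for the full model are superpolynomial when $a<1/6$, because the Fisher information itself is small. We have not treated the boundary $a=1/6$, proved failure for $\theta^\circ=0$, or proved a positive result for deformations other than $u=\exp$. For $\pm1$ units, Theorem 4 shows that Theorem 1 is sharp up to logarithmic factors when $0<a<1/2$. We do not know whether the logarithms can be removed in that coding.
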